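# Prediction Horizon Versus Certified Performance in Lifted LPV Control of Unstable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted linear parameter-varying (LPV) models with a constant state matrix are fitted to predict $T$ steps of a nonlinear plant and are then used to certify a robust $\ell_2$ performance level. This paper studies how small that level can be when the model and the controller are both chosen optimally, with no limit on dimension. The plant is considered on a small box around a hyperbolic equilibrium whose dominant eigenvalue $\lambda>1$ is simple and is excited by both the control and the process noise. The model must reproduce the unforced trajectories and their normalized input sensitivities for $T$ steps, within a fixed and sufficiently small tolerance $\epsilon$. Three regimes occur as $T\to\infty$: the optimal level stays bounded, lies between $T^{c/(\epsilon^2\log(1/\epsilon))}$ and $T^{K/\epsilon^2}$, or has exact order $\lambda^T$. Two geometric properties of the plant decide the regime. The lower bounds cover nonlinear, time-varying controllers with full parameter preview and any fixed positive bound on the parameter rates. The upper bounds use static feedback of the noise-free lifted state. The double pendulum studied by Sinha and Farhood belongs to the exponential regime.

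**Keywords:** Lifted models · LPV control · robust performance · fundamental limitations · approximate rank

## 1 Introduction

Lifting replaces a nonlinear plant by a larger model to which linear design tools apply. For plants with inputs, the lifted dynamics take an LPV form in which the state matrix is constant and only the input matrix is scheduled [2]. Sinha and Farhood [1] build a design method on this form. They fit the model over a prediction horizon $T$, enclose the lifted initial states in a product of ellipsoids, and let the scheduling parameters range over a box. They then synthesize a nonstationary LPV controller and certify its performance on the model with integral quadratic constraints (IQCs).

Each step could be refined, with more observables, more scheduling parameters, richer controllers, or sharper multipliers. One might hope that these refinements together give accurate long-horizon models whose certified level stays close to what the plant can achieve.

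Several obstructions to lifting are known. Brunton et al. [3] observed in an example that lifting can create an unstable, uncontrollable mode. Shang et al. [4] and Heeg and Worthmann [5] showed that exact time-invariant liftings exist only for very special plants. Hanna et al. [6] proved that a single-input homogeneous bilinear model has a quadratic control Lyapunov function only if a constant input stabilizes it. Closest to the present setting, Abuduweili and Liu [7] showed that an open-loop stable lifted model cannot match the linearization at an unstable equilibrium. These obstructions concern exact matching, constant input matrices, or one class of certificates. They do not bound the performance of approximate scheduled models that need only be accurate for finitely many steps.

This work gives such bounds, with matching constructions. Consider a small box around a hyperbolic equilibrium with a simple dominant eigenvalue $\lambda>1$, excited by both the control and the noise. Call the plant *flat* if the dominant eigenvector and eigenvalue of its Jacobian are unchanged along the unstable manifold, and *curved* otherwise. Call a control direction *idle* if it fails to excite the dominant mode at every point of the stable manifold. For fixed small $\epsilon>0$ and large $T$, the best level $\Gamma$ over all models that are $(T,\epsilon)$-accurate in the sense of Section 3 is as follows.

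| Plant | Best certifiable level |
|---|---|
| flat | bounded in $T$ |
| curved, with an idle direction | $T^{c/(\epsilon^2\log(1/\epsilon))}\le\Gamma\le T^{K/\epsilon^2}$ |
| curved, with no idle direction | $c\lambda^T\le\Gamma\le K\lambda^T$ |

There are three contributions. First, we prove the exponential lower bound, which applies to every curved single-input plant in this setting. Second, we prove a polynomial lower bound for all curved plants, by showing that a good controller yields a low-rank, nearly triangular matrix. Third, we construct models and controllers for all three rows. In the last row the optimal order is attained with *zero control*. Hence no refinement of the lifting, synthesis, or analysis gains more than a constant factor over a certificate that leaves the plant unstable.

Sections 2 and 3 formulate the problem. Section 4 proves the lower bounds, and Section 5 gives the constructions. Examples, limitations, and conclusions follow in Sections 6–8. An appendix proves the orbit estimates.

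## 2 Preliminaries

### 2.1 Notation

The Euclidean norm and its induced norm are written $\|\cdot\|$. The input $\tilde u=(u,v)$ consists of the control $u\in\mathbb R^{n_u}$ and the process noise $v\in\mathbb R^{n_v}$. If a matrix $H$ acts on $\tilde u$, then $H^u$ and $H^v$ are its two column blocks. The $i$th entry of $u$ is $u^{[i]}$. For $P\succ0$, let $\mathcal E(P)=\{x: x^\top Px\le1\}$.

The positive constants $c$ and $K$, and those in $O(\cdot)$, may change from line to line. They may depend on the plant, the envelope, and the rate bound $\nu$ below. They never depend on $T$, $\epsilon$, the model, or the controller.

### 2.2 Orbits Near a Hyperbolic Equilibrium

The plant is $x_{k+1}=F(x_k,\tilde u_k)$, where $x_k\in\mathbb R^n$, $F(0,0)=0$, and $F$ is $C^2$ near the origin. Put $f=F(\cdot,0)$, $G(x)=\partial_{\tilde u}F(x,0)$, and $J=Df(0)$. The following is assumed throughout.

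**Assumption 1.** The matrix $J$ has no eigenvalue on the unit circle. It has an algebraically simple eigenvalue $\lambda>1$, and all other eigenvalues have smaller modulus. The right and left eigenvectors $a,w$, scaled so that $\|a\|=w^\top a=1$, satisfy $w^\top G^u(0)\ne0$ and $w^\top G^v(0)\neq0$.

Split $x=(x^-,x^+)$ and $J=J_-\oplus J_+$ into stable and unstable parts. Choose norms with $|J_-|<1$ and $|J_+^{-1}|<1$, and set $|x|=\max(|x^-|,|x^+|)$. The envelope is the box $\mathbb X=\{|x|\le r\}$. Define
$$\mathbb X_k=\{x: f^i(x)\in\mathbb X\text{ for }0\le i\le k\},\qquad \mathbb W_{\rm st}=\bigcap_k\mathbb X_k .$$
Let $\mathbb W_{\rm un}$ be the set of points $q=q_0$ that have a backward orbit $(q_{-i})_{i\ge0}$ in $\mathbb X$.

Write $M(x)=Df(x)/\lambda$. Along the unforced orbit $x_i=f^i(x)$, the *normalized input sensitivity* is
$$h_k(x)=\lambda^{-k}\frac{\partial x_k}{\partial\tilde u_0}=\lambda^{-1}M(x_{k-1})\cdots M(x_1)G(x_0).$$
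For $q\in\mathbb W_{\rm un}$ and $y\in\mathbb W_{\rm st}$, define the column and row vectors
$$\alpha(q)=\lim_{m\to\infty}M(q_{-1})\cdots M(q_{-m})\,a,\qquad \beta(y)=\lim_{m\to\infty}w^\top h_m(y).$$
Thus $\alpha(0)=a$ and $\beta(0)=w^\top G(0)/\lambda$.

**Lemma 1.** *There are $r_0>0$, $\theta\in(0,1)$, and $K$ such that the following hold for every $r\le r_0$.*

*(i) Backward orbits in $\mathbb X$ are unique, both limits exist, and*
$$\|\alpha(q_{-i})-a\|\le Kr\theta^i,\qquad \|\beta(y)-\beta(0)\|\le Kr. \tag{1}$$

*(ii) For $y\in\mathbb W_{\rm st}$, $q\in\mathbb W_{\rm un}$, and $j\ge1$, there is a point $x=x(y,q,j)\in\mathbb X_j$ with $\|x_k\|\le Kr\theta^{\min(k,j-k)}$ for $0\le k\le j$ and*
$$\|h_k(x)-\alpha(q_{k-j})\beta(y)\|\le K\theta^k,\qquad 1\le k\le j. \tag{2}$$
*Every point of $\mathbb X_j$ has this form, and $x(0,0,j)=0$.*

The proof is in Appendix A. From now on, $r\le r_0$ is fixed and small enough that $\|\beta(y)-\beta(0)\|\le\|\beta^u(0)\|/2$ on $\mathbb W_{\rm st}$.

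The plant is **flat** if $\alpha\equiv a$, and **curved** otherwise. Since $\alpha(q)=M(q_{-1})\alpha(q_{-1})$, flatness means that $Df(q)a=\lambda a$ on $\mathbb W_{\rm un}\cap\mathbb X_1$. A unit vector $\omega\in\mathbb R^{n_u}$ is **idle** if $\beta^u(y)\omega=0$ for all $y\in\mathbb W_{\rm st}$. A single-input plant has no idle direction.

## 3 Lifted LPV Models and Their Certified Performance

Fix $P\succ0$ with $\mathcal E(P)\subseteq\mathbb X$. Following [1], a lifted model $\mathcal M$ has the form
$$z_{k+1}=Az_k+B(\delta_k)\tilde u_k,\qquad \hat x_k=Cz_k,\qquad C=[\,I_n\;\;0\,], \tag{3}$$
where $z_k\in\mathbb R^N$ and $B$ is affine in $\delta\in[-1,1]^p$. The model also includes:

- a lifting $\Phi(x)=(x,\bar\Phi(x))$;
- a scheduling map $\mu$ with $\delta(x):=\mu(\Phi(x))\in[-1,1]^p$ for $x\in\mathbb X$;
- an initial set $\mathbb I=\mathcal E(P)\times\mathcal E(Q)$ containing $\Phi(\mathcal E(P))$.

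The integers $N,p$ and the maps $\bar\Phi,\mu$ are otherwise unrestricted.

### 3.1 Accuracy

Put $\hat h_k(\delta)=\lambda^{-k}CA^{k-1}B(\delta)$ for $k\ge1$, and $\hat h_k=0$ for $k\le0$. From $z_0=0$,
$$\hat x_k=\sum_{t=0}^{k-1}\lambda^{k-t}\,\hat h_{k-t}(\delta_t)\,\tilde u_t. \tag{4}$$
The model is **$(T,\epsilon)$-accurate** if, for $1\le k\le T$ and $x\in\mathbb X_k$,
$$\|CA^k\Phi(x)-f^k(x)\|\le\epsilon,\qquad \|\hat h_k(\delta(x))-h_k(x)\|\le\epsilon. \tag{5}$$
This asks that the $k$-step prediction be approximately correct to first order in a single input pulse, for as long as the orbit stays in the envelope. The unstable growth has been divided out, so the second tolerance is a relative one. Theorems 1 and 2 use only the second inequality.

### 3.2 Performance

For $\nu\in(0,2]$, let $\boldsymbol\delta_\nu$ be the set of sequences in $[-1,1]^p$ with $\|\delta_{k+1}-\delta_k\|_\infty\le\nu$. The synthesis problem of [1] has $\nu=2$, and its IQC analysis uses rate bounds.

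A controller is any deterministic rule that computes $u_k$ from $z_0,\dots,z_k$ and the *entire* sequence $\delta$. With $e=(\hat x,u)$, define
$$\gamma_\nu(\mathcal M)=\inf_{\text{controllers}}\ \sup\{\|e\|_{\ell_2}:\ \|v\|_{\ell_2}\le1,\ \delta\in\boldsymbol\delta_\nu,\ z_0\in\mathbb I\},$$
$$\Gamma_\nu(T,\epsilon)=\inf\{\gamma_\nu(\mathcal M):\ \mathcal M\text{ is }(T,\epsilon)\text{-accurate}\}.$$
Any valid certificate for this uncertain model, including those of [1], is at least $\gamma_\nu(\mathcal M)$. Adding measurement noise or enlarging the envelope preserves the lower bounds. Fixed positive weights on $e$ and $v$ change only the constants.

## 4 Lower Bounds

Put $\sigma=\nu/2$ and
$$\mathbb D=(1-\sigma)\delta(0)+\sigma[-1,1]^p.$$
This is a compact convex subset of the box with $\ell_\infty$-diameter $\nu$. Every sequence in $\mathbb D$ therefore belongs to $\boldsymbol\delta_\nu$.

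### 4.1 Exponential Bound

The idea is to choose a schedule under which one linear combination of the outputs does not respond to the control. Given $L\ge1$ and $\xi_1,\xi_2\in\mathbb R^n$, not both zero, define the row vector
$$\Lambda_k(\delta)=\xi_1^\top\hat h_k(\delta)+\xi_2^\top\hat h_{k-L}(\delta).$$

**Lemma 2.** *Let $T\ge L$. Suppose that $b_1,\dots,b_{T-1}\ge0$ satisfy $\max_{\delta\in\mathbb D}\Lambda^u_k(\delta)\omega\ge-b_k$ for every unit $\omega\in\mathbb R^{n_u}$. Then*
$$\gamma_\nu(\mathcal M)\ \ge\ \frac{\lambda^T\max_{\delta\in\mathbb D}\|\Lambda_T^v(\delta)\|}{\big(\|\xi_1\|^2+\lambda^{2L}\|\xi_2\|^2+\sum_{k=1}^{T-1}\lambda^{2k}b_k^2\big)^{1/2}}.$$

**Proof.** Let $d$ be the point of least norm in the compact convex set $\Lambda_k^u(\mathbb D)$. If $d\ne0$, the maximum in the hypothesis equals $-\|d\|$ for $\omega=-d^\top/\|d\|$. Hence $\|d\|\le b_k$.

For $1\le k<T$, choose $\delta_{T-k}\in\mathbb D$ with $\|\Lambda_k^u(\delta_{T-k})\|\le b_k$. Let $\delta_0$ maximize $\|\Lambda_T^v\|$ over $\mathbb D$, and continue the sequence arbitrarily in $\mathbb D$. Take $z_0=0$ and $v_t=0$ for $t\ge1$. By (4),
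$$\lambda^T\Lambda_T(\delta_0)\tilde u_0=\xi_1^\top\hat x_T+\lambda^L\xi_2^\top\hat x_{T-L}-\sum_{k=1}^{T-1}\lambda^k\Lambda^u_k(\delta_{T-k})u_{T-k}.$$
The control $u_0$ does not depend on $v_0$. Some unit $v_0$ therefore makes the left side at least $\lambda^T\|\Lambda_T^v(\delta_0)\|$ in absolute value. Apply the Cauchy–Schwarz inequality to the right side. ∎

**Theorem 1.** *Suppose the plant is curved and has no idle direction. For each $\nu\in(0,2]$, there are $\epsilon_0,c,T_0>0$ such that*
$$\Gamma_\nu(T,\epsilon)\ge c\lambda^T\qquad\text{for }0\le\epsilon\le\epsilon_0,\ T\ge T_0.$$

**Proof.** Choose $q$ with $\alpha(q)\ne a$. By (1), there is $L$ with $\alpha(q_{-L})\ne\alpha(q)$. The vectors $(a,a)$ and $(\alpha(q),\alpha(q_{-L}))$ are then linearly independent. We can thus choose $\xi_1,\xi_2$ so that
$$\chi(q'):=\xi_1^\top\alpha(q')+\xi_2^\top\alpha(q'_{-L})$$
satisfies $\chi(0)=-1$ and $\chi(q)=2/\sigma-1>0$.

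Let $y\in\mathbb W_{\rm st}$, $q'\in\{0,q\}$, and $L<k\le T$. Evaluate the affine map $\Lambda_k$ at the point $\delta=(1-\sigma)\delta(0)+\sigma\delta(x(y,q',k))$ of $\mathbb D$. By (2) and (5),
$$\Lambda_k(\delta)=\Sigma(y,q')+O(\epsilon+\theta^k),\qquad \Sigma(y,q')=-(1-\sigma)\beta(0)+\sigma\chi(q')\beta(y). \tag{6}$$
In particular, $\Sigma(0,0)=-\beta(0)$ and $\Sigma(0,q)=\beta(0)$.

We claim that $\sup_{y,q'}\Sigma^u(y,q')\omega>0$ for every unit $\omega$. If $\beta^u(0)\omega\ne0$, use one of the two values just computed. Otherwise, choose $y$ with $\beta^u(y)\omega\neq0$, which is possible because $\omega$ is not idle. Then $\Sigma^u(y,q')\omega=\sigma\chi(q')\beta^u(y)\omega$ takes both signs as $q'$ varies. This proves the claim.

The supremum is continuous in $\omega$, so it has a positive minimum on the unit sphere. By (6), there are $\epsilon_0\le1$ and $k_0$, independent of the model, such that Lemma 2 applies with $b_k=0$ for $k\ge k_0$. For $k<k_0$, evaluation at $\delta(0)$ permits $b_k=K$. The denominator in Lemma 2 is thus bounded independently of $T$. Finally, (6) gives $\|\Lambda_T^v(\delta(0))\|\ge\|\beta^v(0)\|/2$ for small $\epsilon_0$ and large $T$. ∎

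**Remark 1.** The tolerance need not be tiny. Let $n_u=1$, $\nu=2$, and $D=\|\alpha(q)-a\|>0$. Take $\xi_1=(\alpha(q)-a)/D$ and $\xi_2=-\xi_1-Da/2$. Then $\chi(0)=-D/2$, $\chi(q)\to D/2$ as $L\to\infty$, and $\|\xi_1\|+\|\xi_2\|\le2+D/2$. The same proof gives growth of order $\lambda^T$ for each fixed
$$\epsilon<\frac{D}{4+D}\min\{|\beta^u(0)|,\|\beta^v(0)\|\}.$$
For comparison, the sensitivity error of the Jacobian linearization at $x(0,q,k)$ tends to $D\|\beta(0)\|$. Improving on that error by a fixed factor already has an exponential cost.

The next result uses the ordinary prediction error. It also allows the scheduling to depend on the input, as in [2].

**Corollary 1.** *Suppose the plant is curved and has no idle direction. There are $\epsilon_1,c,T_0>0$ with the following property. Let (3) be started at $\Phi(x_0)$ and scheduled by any rule with values in $[-1,1]^p$. Suppose $\|\hat x_k-x_k\|\le\epsilon_1$ along every trajectory of length at most $T$ that starts in $\mathbb X$, stays in $2\mathbb X$, and has inputs of norm at most $r$. If $T\ge T_0$, then $\gamma_2(\mathcal M)\ge c\lambda^T$.*

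**Proof.** Let $x\in\mathbb X_k$ with $k\le T$. Apply the single pulse $\tilde u_0=\tau\lambda^{-k}\omega$, where $\omega\in\mathbb R^{n_u+n_v}$ is a unit vector and $\tau=\sqrt{\epsilon_1}$. The deviations $d_i$ from the unforced orbit satisfy
$$d_1=G(x)\tilde u_0+O(\|\tilde u_0\|^2),\qquad d_{i+1}=Df(x_i)d_i+O(\|d_i\|^2).$$
Products of $m$ consecutive Jacobians along the orbit are $O(\lambda^m)$, as shown in Appendix A. Let $K_1-1$ be a uniform bound on the sensitivities $h_i$. If $\|d_l\|\le K_1\tau\lambda^{l-k}$ for $l<i$, then
$$\|d_i-\tau\lambda^{i-k}h_i(x)\omega\|\le K\sum_{l=0}^{i-1}\lambda^{i-l}\tau^2\lambda^{2(l-k)}\le K\tau^2\lambda^{2(i-k)}.$$
For small $\tau$, this closes the induction for $i\le k$ and keeps the trajectory in $2\mathbb X$.

The pulsed and unforced predictions differ by exactly $\tau\lambda^{i-k}\hat h_i(\delta)\omega$, where $\delta$ is the value scheduled at time zero in the pulsed run. With $L$ as in Theorem 1, it follows that
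$$\|(\hat h_i(\delta)-h_i(x))\omega\|\le 2\lambda^L\epsilon_1/\tau+K\tau\le K\sqrt{\epsilon_1}\qquad\text{for }i\in\{k,k-L\},\ i\ge1.$$
Here $\delta$ depends on $\omega$. That suffices, because the hypothesis and the numerator of Lemma 2 can both be checked one direction at a time. The proof of Theorem 1 now applies with $\sigma=1$. ∎

With input-dependent scheduling, this hypothesis can be met with zero error. Extend $F$ to a compactly supported $C^2$ map, take $\Phi=(x,f(x),\dots,f^T(x))$, and let $A$ be the shift. As in [2], schedule $B$ so that $B\tilde u=\Phi(F(\hat x,\tilde u))-\Phi(f(\hat x))$.

### 4.2 Polynomial Bound

An idle direction defeats the preceding argument, because the model may assign it a small effect that no schedule removes. We use a rank argument in its place.

The next lemma is a triangular form of Alon's bound for perturbed identity matrices [8]. A result of this type is due to Milo [9], and no novelty is claimed for the lemma. The proof combines Alon's entrywise powers with a determinant argument familiar from linear bandits [10].

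**Lemma 3.** *Let $X$ be a real $S\times S$ matrix of rank at most $\rho$ with unit diagonal. Suppose $|X_{jk}|\le\eta$ for $k<j$ and $|X_{jk}|\le U$ for all $j,k$. If the integer $m\ge1$ satisfies $S\eta^{2m}\le1$, then*
$$S\le3\binom{\rho+m}{m}\log(1+S^2U^{2m}).$$

**Proof.** By the multinomial expansion, the matrix $(X_{jk}^m)$ has rank $d\le\binom{\rho+m}{m}$. An orthonormal basis of its column space gives $X_{jk}^m=\mathbf a_j^\top\mathbf b_k$, with vectors in $\mathbb R^d$ satisfying $\|\mathbf a_j\|\le1$ and $\|\mathbf b_k\|^2\le SU^{2m}$.

Put $V_j=I+\sum_{k<j}\mathbf b_k\mathbf b_k^\top$. Then $\mathbf a_j^\top V_j\mathbf a_j\le1+S\eta^{2m}\le2$. Since $\mathbf a_j^\top\mathbf b_j=1$, Cauchy–Schwarz gives $\mathbf b_j^\top V_j^{-1}\mathbf b_j\ge1/2$. Hence $\det V_{j+1}\ge\frac32\det V_j$, and
$$(3/2)^S\le\det V_{S+1}\le(1+S^2U^{2m})^d.$$
Taking logarithms finishes the proof. ∎

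**Theorem 2.** *Suppose the plant is curved. For each $\nu\in(0,2]$, there are $\epsilon_0,c>0$ such that*
$$\Gamma_\nu(T,\epsilon)\ge T^{\,c/(\epsilon^2\log(1/\epsilon))}\qquad\text{for }0<\epsilon\le\epsilon_0,\ T\ge T_0(\epsilon).$$

**Proof.** Suppose a controller keeps $\|e\|_{\ell_2}\le\gamma$ on a $(T,\epsilon)$-accurate model. We may assume $1\le\gamma\le T^{1/\epsilon^2}$. Then $R=\lceil\log_\lambda(\gamma/\epsilon)\rceil$ is less than $T/2$ for large $T$. Choose $q\in\mathbb W_{\rm un}$, a unit vector $\bar v$, and $\xi\in\mathbb R^n$ with
$$\sigma\,\xi^\top(\alpha(q)-a)\,\beta^v(0)\bar v=1.$$

For $1\le j\le T$, put $\delta^j=(1-\sigma)\delta(0)+\sigma\delta(x(0,q,j))$. Run the closed loop from $z_0=0$ with the schedule $(\delta^j,\delta(0),\delta(0),\dots)$, once for each of the pulses $v_0=\pm\bar v$. Let $(\hat x^j,u^j)$ be half the difference of the two runs. Its $\ell_2$ norm is at most $\gamma$, and $u^j_0=0$. By (4),
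$$\lambda^{-k}\hat x^j_k=\hat h^v_k(\delta^j)\bar v+\sum_{t=1}^{k-1}\lambda^{-t}\hat h^u_{k-t}(\delta(0))u^j_t. \tag{7}$$

For $T/2\le j,k\le T$, define
$$X_{jk}=-\xi^\top a\,\beta^v(0)\bar v-\sum_{t=1}^{R}\lambda^{-t}\,\xi^\top\hat h^u_{k-t}(\delta(0))\,u^j_t.$$
This matrix has rank at most $\rho=n_uR+1$. Its entries are $O(\gamma)$, since $\|\hat h_i(\delta(0))\|\le K$ for $i\le T$.

The left side of (7) and the terms with $t>R$ total $O(\gamma\lambda^{-R})=O(\epsilon)$. Once $\theta^{T/2}\le\epsilon$, equations (2), (5), and (7) give
$$X_{jk}=\sigma\,\xi^\top(\alpha(q_{k-j})-a)\,\beta^v(0)\bar v+O(\epsilon)\qquad\text{for }k\le j.$$
Keep only the indices divisible by $L_\epsilon=\lceil\log\epsilon/\log\theta\rceil$. Their number $S$ lies between $T/(3L_\epsilon)$ and $T$ for large $T$. By (1), the resulting matrix has diagonal entries $1+O(\epsilon)$ and entries $O(\epsilon)$ below the diagonal.

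After dividing each row by its diagonal entry, apply Lemma 3 with
$$\eta=K\epsilon,\qquad U=K\gamma,\qquad m=\left\lceil\frac{\log S}{2\log(1/\eta)}\right\rceil .$$
For a constant $K_\epsilon$ that may also depend on $\epsilon$, we obtain
$$S\le K_\epsilon(\log T)^2\,\big[\mathrm e(1+\rho/m)\big]^m.$$
As $T\to\infty$, we have $S^{1/m}\to\eta^{-2}$ and $(K_\epsilon\log^2T)^{1/m}\to1$. Thus $1+\rho/m\ge1/(3\eta^2)$ for large $T$. If $\eta^2\le1/6$, this yields $\rho\ge m/(6\eta^2)$. Consequently, for large $T$,
$$\log\gamma\ge(R-1)\log\lambda-\log(1/\epsilon)\ge\frac{c\log T}{\epsilon^2\log(1/\epsilon)}.\qquad∎$$

## 5 Model and Controller Construction

The polynomial construction needs a sequence whose shifted windows are nearly orthogonal. Random sequences with this property are standard in Toeplitz compressed sensing [11].

**Lemma 4.** *Let $\kappa\in(0,1)$ and $R=\lceil2n^2\kappa^{-2}\log(4n^2T^2)\rceil<T$. There are $\psi_1,\dots,\psi_T\in\{-1,1\}^n$ such that*
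$$\Big\|\frac1R\sum_{i=1}^R\psi_{k-i}\psi_{l-i}^\top-\mathbf 1_{\{k=l\}}I_n\Big\|\le\kappa\qquad\text{for }R<k,l\le T.$$

**Proof.** Choose all signs independently and uniformly. For $k=l$, the diagonal entries of the average equal one. Every other entry averages $R$ products of two signs. The pairs involved are the edges of a disjoint union of paths, so the products are independent uniform signs. By Hoeffding's inequality, such an entry exceeds $\kappa/n$ in absolute value with probability at most $2\exp(-R\kappa^2/(2n^2))$. The union bound over at most $n^2T^2$ entries is at most $1/2$. ∎

**Theorem 3.** *Let $\nu\in(0,2]$ and $0<\epsilon\le1$.*

*(i) For every plant satisfying Assumption 1, $\Gamma_\nu(T,0)\le K\lambda^T$. This level is attained with $u\equiv0$.*

*(ii) If the plant is flat, then $\sup_T\Gamma_\nu(T,\epsilon)<\infty$.*

*(iii) If the plant has an idle direction, then $\Gamma_\nu(T,\epsilon)\le T^{K/\epsilon^2}$ for $T\ge T_0(\epsilon)$.*

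*In each case, the controller is a static state feedback that depends rationally on the current parameter and robustly stabilizes the model.*

**Proof.** It suffices to treat $\nu=2$. For $x\in\mathbb X$, let $j\le T$ be the largest index with $x\in\mathbb X_j$. Write $x=x(y,q,j)$ if $j\ge1$, and set $y=q=0$ otherwise.

Below, a *scheduled* matrix is a bounded function of $x$. Each of its entries receives its own parameter, which ranges over the smallest closed interval containing the values of that entry. Because $\Phi(x)$ contains $x$, this defines an admissible $\mu$ after normalization.

*(i)* Use a register $s^0,\dots,s^T\in\mathbb R^n$ with output $s^0$ and scheduled matrices $E_k$:
$$s^{k-1}_{t+1}=s^k_t+\lambda^kE_k(\delta_t)\tilde u_t\quad(1\le k\le T),\qquad s^T_{t+1}=0. \tag{8}$$
Lift $x$ to $s^k=f^k(x)$ for $k\le j$ and $s^k=0$ for $k>j$. The unforced predictions required in (5) are exact. By Lemma 1(ii), the lifted state has norm at most $K$, so $\mathcal E(Q)$ can be a ball of radius $K$.

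The normalized sensitivity of the register is $E_k$. If all $\|E_k\|\le K$ and $E_k=0$ for $k>R$, then for every schedule
$$\|s^0\|_{\ell_2}\le K+K\lambda^R\|\tilde u\|_{\ell_2}. \tag{9}$$
Take $E_k=h_k(x)$ for $k\le j$ and $E_k=0$ otherwise. Then (9), with $R=T$ and $u\equiv0$, proves (i).

*(ii)* Rotate the control coordinates so that the first lies along $\beta^u(0)^\top$. Add a scalar state
$$\zeta_{t+1}=\lambda\big(\zeta_t+b(\delta_t)\tilde u_t\big),$$
with scheduled row $b=\beta(y)$ and lifted value zero. Take $\hat x=s^0+a\zeta$.

Choose $R$, independent of $T$, so that the bound in (2) is at most $\epsilon$ for $k>R$. Put $E_k=h_k(x)-a\beta(y)$ for $k\le\min(j,R)$, and $E_k=0$ otherwise. Since $\alpha\equiv a$, the model is $(T,\epsilon)$-accurate.

On the whole parameter box, $b^{[1]}\ge\|\beta^u(0)\|/2$. Set $u^{[1]}=-\zeta/b^{[1]}(\delta)$ and the other controls to zero. Then $\zeta_{t+1}=\lambda b^v(\delta_t)v_t$. If $\zeta_0=0$, the signals $\zeta$ and $u$ have norm at most $K$, and (9) gives $\|e\|_{\ell_2}\le K\lambda^R$.

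To obtain the form (3), replace the coordinate $s^0$ by $\hat x$. In the added coordinate $\zeta$, give $\mathcal E(Q)$ a semiaxis so small that its contribution to $\|e\|_{\ell_2}$ is at most one. This is possible because the closed loop is linear with bounded coefficients, and its unforced state vanishes after a fixed number of steps for every schedule. The same facts give robust stability, here and in (i).

*(iii)* An idle direction is orthogonal to $\beta^u(0)^\top$, so we may take it as the second control coordinate. Then $\beta^{[2]}\equiv0$. Let $\kappa$ be a small constant multiple of $\epsilon$, and take $R$ and $\psi_i$ from Lemma 4. Define the scheduled rows
$$g_i=\frac1R\sum_{l=R+1}^{j}\psi_{l-i}^\top\big(\alpha(q_{l-j})-a\big)\beta(y),\qquad 1\le i\le R.$$
They satisfy $g_i^{[2]}\equiv0$ and, by (1), $\|g_i\|\le K/R$.

Keep $s$ and $\zeta$, and add
$$\varpi_t=\sum_{i=1}^R\lambda^ig_i(\delta_{t-i})\tilde u_{t-i},\qquad \pi_t=\varpi_t+\kappa u^{[2]}_t,\qquad \hat x_t=s^0_t+a\zeta_t+\sum_{i=1}^T\lambda^i\psi_i\pi_{t-i}.$$
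The two sums are realized by registers of type (8) in cascade, with lifted value zero. The state matrix is still constant, and $\varpi_t$ is a state.

Let $\mathbf e_2$ be the second coordinate vector. For $R<k\le j$, Lemma 4 and (1) give
$$\hat h_k(\delta(x))=a\beta(y)+\kappa\psi_k\mathbf e_2^\top+\sum_{i=1}^R\psi_{k-i}g_i=\alpha(q_{k-j})\beta(y)+O(\kappa),$$
where we have set $E_k=0$ for $k>\min(j,R)$. By (2), the error is $O(\kappa+\theta^R)$, which is at most $\epsilon$ for our choice of $\kappa$ and large $T$. For $k\le\min(j,R)$, choose $E_k$ to cancel the error exactly. These matrices are $O(1)$, since $\sum_i\|g_i\|\le K$. The model is therefore $(T,\epsilon)$-accurate.

Use $u^{[1]}=-\zeta/b^{[1]}(\delta)$ and $u^{[2]}=-\varpi/\kappa$, with the other controls zero. Then $\pi\equiv0$. The input $u^{[2]}$ drives neither $\zeta$ nor $\varpi$. When the added states start at zero, it follows that
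$$\|\zeta\|_{\ell_2}+\|u^{[1]}\|_{\ell_2}\le K,\qquad \|u^{[2]}\|_{\ell_2}\le K\lambda^R/\kappa.$$
By (9), $\|e\|_{\ell_2}\le K\lambda^{2R}/\kappa$. The change of coordinates, the initial set, and stability are handled as in (ii). Since $R=O(\epsilon^{-2}\log T)$, the level is at most $T^{K/\epsilon^2}$ for large $T$. ∎

Theorems 1–3 together prove the table in Section 1.

**Remark 2.** The model in (iii) spends its tolerance on an effect of $u^{[2]}$ that the plant does not have, and the controller relies on that effect. Its improved certificate should not be read as improved control of the plant.

## 6 Illustrative Examples

### 6.1 Scalar Plant

Let $x_{k+1}=2x_k+x_k^2+u_k+v_k$ and $\mathbb X=[-\frac12,\frac12]$. On the plant, the feedback $u=-2x-x^2$ gives $x_{k+1}=v_k$ and $|u_k|\le3|x_k|$. Hence $\|e\|_{\ell_2}\le\sqrt{12.5}<3.6$ whenever $x_0\in\mathbb X$ and $\|v\|_{\ell_2}\le1$.

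Here $\lambda=2$, and unforced orbits satisfy $1+x_{k+1}=(1+x_k)^2$. Both entries of $h_k(x)$ equal
$$\bar h_k=\tfrac12\,\frac{1+x_k}{1+x_1}.$$
Suppose a lifted model reproduces these entries within $10\%$ for all $x\in\mathbb X_k$ and $k\le T$, where $T\ge2$. Apply Lemma 2, which does not require a small envelope, with $\nu=2$, $L=1$, and $\xi_1=-\xi_2=1$.

For $k\ge2$, use the two orbits in $\mathbb X$ that end at $x_k=\pm\frac12$. On them, $\bar h_k=\sqrt{1\pm1/2}\;\bar h_{k-1}$.

- On the first, both entries of $\Lambda_k$ are at least $(0.9\sqrt{3/2}-1.1)\bar h_{k-1}>0$.
- On the second, $\bar h_{k-1}\ge1/(2\sqrt2)$, so both entries are at most $(1.1/\sqrt2-0.9)\bar h_{k-1}<-0.043$.

We may thus take $b_k=0$ for $k\ge2$ and $b_1=0.55$. This gives
$$\gamma_2(\mathcal M)\ge\frac{0.043\cdot2^T}{\sqrt{6.21}}>\frac{2^T}{60}.$$
At $T=15$, no such model, of any dimension, certifies a level below $546$.

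On a small envelope, this plant is curved and lies in the exponential regime. Replacing $u$ by $u^{[1]}+u^{[2]}$ creates an idle direction. Duplicating the actuator therefore changes the growth of $\Gamma_\nu$ from exponential to polynomial.

### 6.2 Double Pendulum

Consider the sampled double pendulum of [1, Section 6.2] at its upright equilibrium, with the noise added to the torque $\tau$. Let $\phi\in\mathbb R^2$ be the joint angle errors, and let $\theta_1,\dots,\theta_5$ be the constants given there. The linearization is $\ddot\phi=\mathsf M\mathsf K\phi+\mathsf M\mathbf e_1\tau$, where $\mathsf M$ and $\mathsf K$ are positive multiples of the positive definite matrices
$$\begin{bmatrix}\theta_2&-\theta_2-\theta_3\\-\theta_2-\theta_3&\theta_1+\theta_2+2\theta_3\end{bmatrix},\qquad\begin{bmatrix}\theta_4+\theta_5&\theta_5\\\theta_5&\theta_5\end{bmatrix}.$$
Thus $\mathsf M\mathsf K$ is diagonalizable with positive eigenvalues. The second entry of $\mathsf K\mathsf M\mathbf e_1$ is a nonzero multiple of $\theta_3\theta_5$, so $\mathsf M\mathbf e_1$ is not an eigenvector of $\mathsf M\mathsf K$. The linearization is therefore controllable, with eigenvalues $\pm s_1,\pm s_2$, where $s_1>s_2>0$. Assumption 1 holds with $\lambda=\mathrm e^{s_1\Delta t}$, where $\Delta t$ is the sampling time. There is one control, so no direction is idle.

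It remains to show that the plant is curved. The strong unstable manifold carries an unforced solution with $\mathrm e^{-s_1t}x(t)\to a$ as $t\to-\infty$, and hence $\mathrm e^{-s_1t}\dot x(t)\to s_1a$. Along it,
$$\dot x(t)=Df^m\big(x(t-m\Delta t)\big)\,\dot x(t-m\Delta t).$$
Letting $m\to\infty$ gives $\dot x(t)=s_1\mathrm e^{s_1t}\alpha(x(t))$ for all sufficiently negative $t$.

If the plant were flat, we would have $x(t)=\mathrm e^{s_1t}a$ for those $t$. The unforced vector field $V$ would then satisfy $V(\xi a)=s_1\xi a$ for small $\xi>0$, and for all real $\xi$ by analyticity. The acceleration along this line would grow linearly in $|\xi|$. However, every velocity term in the accelerations contains the factor $\sin\phi_2$. The accelerations are thus bounded on $\{\sin\phi_2=0\}$, which the line meets at arbitrarily large $\xi$. This is a contradiction.

Hence $\Gamma_\nu(T,\epsilon)$ has exact order $\mathrm e^{s_1T\Delta t}$ on every sufficiently small box, for all sufficiently small $\epsilon$. The lower bound also holds on any envelope containing such a box.

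## 7 Limitations

The results do not cover complex or repeated dominant eigenvalues, or equilibria that are not hyperbolic. In the polynomial regime, the two exponents differ by a factor of order $\log(1/\epsilon)$, the same gap as in [8]. The constants depend on $\nu$, so families of models whose normalized rate bounds tend to zero are not covered. The constructions use dimensions that grow with $T$ and impose no continuity on $\Phi$ or $\mu$.

Accuracy is required uniformly over the envelope, whereas [1] minimizes an average loss on closed-loop data over short horizons. The theorems therefore do not contradict the numerical results reported there.

The obstruction depends on the constant state matrix. If $A$ may also be scheduled, the identity $F(x,\tilde u)=\int_0^1DF(tx,t\tilde u)\,dt\;(x,\tilde u)$ gives an exact model. On a small state and input envelope, its matrices are close to $(J,G(0))$. If $(J,G^u(0))$ is stabilizable, one linear feedback then gives a finite level that does not depend on $T$.

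## 8 Conclusion

Under Assumption 1, on a small envelope and at a fixed small tolerance, the best performance level certifiable by a lifted LPV model is bounded, polynomial, or exponential in the horizon of accuracy. The nonlinearity along the unstable manifold and the presence of an idle control direction determine the regime. For curved single-input plants, larger liftings, nonstationary controllers, and sharper IQC tests cannot improve on the order $\lambda^T$. Keeping the level bounded at long horizons requires a weaker accuracy requirement, a different model class, or a tighter description of the admissible parameter sequences.

## Appendix A. Proof of Lemma 1

We use the classical boundary value description of orbits near a saddle [12].

*Orbits.* Put $\tilde f(x)=f(x)-Jx$. Its Lipschitz constant on $\mathbb X$ is $O(r)$. On an integer interval $I$, finite or half-infinite, the orbit equations can be written as
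$$x_i^-=J_-x_{i-1}^-+\tilde f^-(x_{i-1}),\qquad x_i^+=J_+^{-1}\big(x_{i+1}^+-\tilde f^+(x_i)\big).$$
Prescribe $x^-$ at the left endpoint and $x^+$ at the right endpoint, where these endpoints exist, with norms at most $r$. For small $r_0$, the right sides map $\mathbb X^I$ into itself and contract the supremum norm by a factor $\theta_0<1$ independent of $r\le r_0$. Each choice of boundary data thus determines exactly one orbit in $\mathbb X$. In particular, backward orbits are unique.

For two orbits on $[0,j]$, the distances $d_i=|x_i-x_i'|$ satisfy $d_i\le\theta_0\max_{|l-i|\le1}d_l$, except at an endpoint where their data differ. By induction, $d_i\le2r\theta_0^m$ whenever $i$ is at distance at least $m$ from all such endpoints.

Let $x(y,q,j)$ be the starting point of the orbit on $[0,j]$ with data $y^-$ and $q^+$. All admissible data arise from half-infinite orbits, so every point of $\mathbb X_j$ has this form. Comparison with the zero orbit, with $y_i=f^i(y)$, and with $(q_{i-j})$ gives
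$$|x_i|\le2r\theta_0^{\min(i,j-i)},\qquad |x_i-y_i|\le2r\theta_0^{j-i},\qquad |x_i-q_{i-j}|\le2r\theta_0^{i}. \tag{10}$$
Applying the first bound to arbitrarily long segments gives $|y_i|,|q_{-i}|\le2r\theta_0^i$.

*Products.* By Assumption 1, $M(0)^m=aw^\top+O(\theta_1^m)$ for some $\theta_1<1$. In a suitable operator norm, $M(0)$ therefore has norm one and $M(x)$ has norm at most $1+K|x|$. Consequently, products $\prod_iM(\xi_i)$ with $\xi_i\in\mathbb X$ and $\sum_i|\xi_i|=O(r)$ are uniformly bounded. For two such sequences, telescoping gives
$$\Big\|\prod_iM(\xi_i)-\prod_iM(\xi_i')\Big\|\le K\sum_i|\xi_i-\xi_i'|. \tag{11}$$
Since $M(0)a=a$ and $w^\top M(0)=w^\top$, inequality (11) shows that the limits defining $\alpha$ and $\beta$ converge, with error $O(r\theta_0^m)$ at the $m$th term. Comparison with the zero sequence, together with the Lipschitz continuity of $G$, gives (1).

*Factorization.* For $k<3$, inequality (2) follows from boundedness. Otherwise put $m=\lfloor k/3\rfloor$. In the product defining $h_k(x)$, replace $x_i$ by $y_i$ for $i<m$, by zero for $m\le i<k-m$, and by $q_{i-j}$ for $i\ge k-m$. By (10), each argument moves by at most $2r\theta_0^m$. Hence
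$$h_k(x)=M(q_{k-j-1})\cdots M(q_{k-j-m})\,M(0)^{k-2m}\,h_m(y)+O(k\theta_0^m).$$
Replacing $M(0)^{k-2m}$ by $aw^\top$ and using the convergence just established, we get
$$h_k(x)=\alpha(q_{k-j})\beta(y)+O(k\theta_0^m+\theta_1^m).$$
This proves (2) for any $\theta$ with $\max(\theta_0,\theta_1)^{1/3}<\theta<1$. ∎
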